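# Layered Repair: A Short Proof of Exact Joint Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does the cost of satisfying several fairness standards at once depend on how often a shortest path switches between them? Shah (2026) determined the best factor relating a common repair of a score vector to its separate repairs, together with the full worst-case cost curve. We give a shorter, self-contained proof of both results. A predictor and all of its separate repairs form one feasible score on a layered graph, whose layers are joined by edges with budget equal to the allowed movement. Each run of target constraints crosses two of these edges. A single distance function on this graph supplies an extremal predictor and its repairs, and concavity of distance in the allowance gives both the amplification bound and its attainment. Zero budgets, tied budgets and disconnected graphs need no separate treatment.

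## 1 Introduction

An individual-fairness standard limits the score gaps between people judged to be similar (Dwork et al., 2012). On a finite pool, such a standard is a graph with a budget on each edge. Suppose a predictor meets a source standard and can be adjusted to any one of several target standards by moving each score at most $a$. Meeting the source and every target simultaneously may take much more movement.

The main characterization of Shah (2026, Theorems 1 and 2) says exactly how much more. The optimal factor $K$ counts runs of target edges along shortest paths, and it is the initial slope of a piecewise linear cost curve $C(a)$. The original proof eliminates the separate repairs in favor of pairwise inequalities. It then recovers the runs through a sequence of min-plus matrix products. We keep the repairs as variables.

**One graph for a predictor and its repairs.** Place each target graph in its own layer above the source graph, and join every profile to its copies by edges of budget $a$. The predictors under study are then, by definition, the feasible scores of this graph restricted to its bottom layer. Visiting a target layer costs $2a$ in addition to the edges used there, which is why runs are the quantity to count.

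**Both theorems from one path formula.** Distance in the layered graph is a minimum of linear functions of $a$, one for each path (Proposition 3). The upper bound, its attainment and the shape of the curve all follow from this description. The proof needs no min-plus recurrence, no identification of $K$ within that recurrence, and no separate argument for the upper bound. It relies on no external result.

## 2 Graph standards and optimal repair

A *standard* is a finite undirected graph $G$ with a budget $c_{xy}\in[0,\infty)$ on each edge. Its feasible class $\mathcal F_G$ consists of the $[0,1]$-valued vertex scores $z$ with $|z_x-z_y|\le c_{xy}$ on all edges. This class is compact and contains the constant scores. Write $d_G$ for path distance with budgets as lengths, equal to $\infty$ between components, and put $\rho_G=\min\{1,d_G\}$. The triangle inequality gives

$$
|z_x-z_y|\le\rho_G(x,y)\ \text{ for all } z\in\mathcal F_G,
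\qquad\qquad \rho_G(x,\cdot)\in\mathcal F_G. \tag{1}
$$

**Repair cost.** The least uniform movement taking a $[0,1]$-valued score $h$ into $\mathcal F_G$ is

$$
r_G(h):=\min_{z\in\mathcal F_G}\|z-h\|_\infty
=\tfrac12\max_{u,v}\{h_v-h_u-\rho_G(u,v)\}. \tag{2}
$$

This is a classical consequence of the envelope of McShane (1934), and Appendix A.1 includes the proof. We apply it only once.

## 3 Joint cost of source retention and target uncertainty

Let $G_s$ be a source standard and $G_1,\dots,G_p$ be target standards on $V=\{1,\dots,n\}$, where $p\ge1$. Subscripts $s$ and $j$ refer to $G_s$ and $G_j$. Their union $H$ keeps the least budget offered for each edge, so that $\mathcal F_H=\mathcal F_s\cap\bigcap_j\mathcal F_j$. The costs of separate and common repair are

$$
R(h)=\max_{1\le j\le p} r_j(h),\qquad Q(h)=r_H(h).
$$

**Labelled paths and target runs.** In a *labelled* walk, every edge is taken from a specified one of $G_s,G_1,\dots,G_p$ and carries its budget there. Let $\ell(P)$ be the total budget of such a walk $P$. Let $m(P)$ be its number of *target runs*, meaning maximal blocks of consecutive edges from one and the same target. Write $\mathcal P_{uv}$ for the finite set of labelled simple paths from $u$ to $v$; for $u=v$ it holds only the empty path. Set

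$$
k(u,v)=\min\{m(P):P\in\mathcal P_{uv},\ \ell(P)=d_H(u,v)\},
\qquad K=\max_{d_H(u,v)<1}k(u,v).
$$

The equality $\ell(P)=d_H(u,v)$ says that $P$ is a shortest $H$-path and that each label attains the union budget of its edge. So $K$ is Shah's coefficient.

**Theorem 1 (Exact joint amplification; Shah, 2026).**

(a) *Each $h\in\mathcal F_s$ satisfies $R(h)\le Q(h)\le\min\{1/2,\,KR(h)\}$, and no smaller nonnegative constant can replace $K$.*

(b) *When $K>0$ and $a>0$ is small enough, some $h\in\mathcal F_s$ has $R(h)=a$ and $Q(h)=Ka$. When $K=0$, every member of $\mathcal F_s$ satisfies all the targets.*

(c) *The largest possible value of $K$ on $n$ profiles is $n-1$ in general and $\lfloor n/2\rfloor$ for $p=1$.*

**The cost curve.** For $a\ge0$, define

$$
\mathcal A_a=\{h\in\mathcal F_s:R(h)\le a\},\qquad
C(a)=\sup_{h\in\mathcal A_a}Q(h),\qquad
D=\sup_{h\in\mathcal F_s}Q(h).
$$

Let $\rho_a$ be path distance in the complete graph on $V$ with budgets

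$$
w_a(x,y)=\min\bigl\{\rho_s(x,y),\ \min_j\rho_j(x,y)+2a\bigr\}.
$$

**Theorem 2 (Exact joint cost curve; Shah, 2026).**

(a) *For all $a\ge0$, we have $C(a)=\frac12\max_{u,v}\{\rho_a(u,v)-\rho_H(u,v)\}$. The supremum defining $C(a)$ is attained by $h=\rho_a(u,\cdot)$ for some $u$.*

(b) *The function $C$ is continuous and piecewise linear, and all its slopes lie in $\{0,1,\dots,K\}$. In particular it is nondecreasing and $K$-Lipschitz. It satisfies $C(a)\le Ka$, with equality on some interval $[0,a_0]$, $a_0>0$.*

(c) *For all large $a$, we have $C(a)=D=\frac12\max_{u,v}\{\rho_s(u,v)-\rho_H(u,v)\}$. If $K=1$, then $C(a)=\min\{a,D\}$ for every $a$.*

### 3.1 The layered graph

**Absorbing the score range.** Add a source edge of budget one between every two profiles, keeping the smaller budget where a source edge already exists. This changes no feasible class and no labelled path of length below one. All quantities in the two theorems are therefore unchanged, and we assume from now on that it has been done. Then $d_s=\rho_s$ and $d_H=\rho_H$. If $d_H(u,v)=1$, the source edge $uv$ is a shortest path, so $k(u,v)=0$. Hence

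$$
K=\max_{u,v\in V}k(u,v). \tag{3}
$$

**Construction.** The graph $\Gamma_a$ consists of $G_s$, called the *base*, and a disjoint copy of each $G_j$, called *layer $j$*. A *rung* of budget $a$ joins each base vertex to each of its $p$ copies. A feasible score on $\Gamma_a$ is thus a tuple $(h,z^1,\dots,z^p)$ with $h\in\mathcal F_s$, $z^j\in\mathcal F_j$ and $\|z^j-h\|_\infty\le a$. By the definition of $R$,

$$
\mathcal A_a=\{f|_V: f\in\mathcal F_{\Gamma_a}\}. \tag{4}
$$

**Three-profile example.** Let the source impose only the score range, let target 1 require $z_1=z_2$, and let target 2 require $z_2=z_3$. For $a\le1/5$, distance in $\Gamma_a$ from profile 1 equals $(0,2a,4a)$ on the base, $(a,a,5a)$ on layer 1 and $(a,3a,3a)$ on layer 2. These are a predictor and two repairs of movement $a$. A common repair must be constant and costs $2a$. The factor $K=2$ records the two layers visited on the way from profile 1 to profile 3.

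**Proposition 3 (Layered distance).** *For all $u,v\in V$ and $a\ge0$,*

$$
\rho_a(u,v)=d_{\Gamma_a}(u,v)=\min_{P\in\mathcal P_{uv}}\{\ell(P)+2a\,m(P)\}. \tag{5}
$$

By (4), this distance is the largest gap between $u$ and $v$ over predictors in $\mathcal A_a$, and (2) converts gaps into repair cost. By (5), the distance is concave in $a$ with initial slope $2k(u,v)$. Appendix A proves the proposition and carries out these two steps.

## 4 Related work

**The original proof.** The only earlier proof of Theorems 1 and 2 that we know is in Shah (2026, Appendices A–C). It obtains the upper bound by summing deficits over runs. For attainment, it applies (2) to every target and expands $\rho_a$ in min-plus products $B_0,B_1,\dots$. It then proves that $k(u,v)$ is the first index at which $B_m(u,v)$ equals $d_H(u,v)$, attending to capped distances, ties and zero-length cycles. Finally, it computes an interval of linearity and truncates the expansion at $K$. Identities (4) and (5) replace these steps.

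We retain several ingredients from that paper: distance profiles as extremal predictors, the erasure of closed subwalks, the view of $C$ as a maximum of lower envelopes, the squeeze giving $R(h)=a$, and the counting and alternating examples for Theorem 1(c). Shah also uses a path-indexed envelope to study tolerance sensitivity, and computes $K$ by a lexicographic search on a graph with a hub and label states at each profile. That search graph is a close relative of $\Gamma_a$, but it serves only as an algorithm. Our contribution is to give such a graph real budgets and to read its feasible scores as predictors with their repairs.

**Error bounds and product spaces.** The existence of some finite amplification factor is an instance of linear regularity for polyhedra (Hoffman, 1952; Bauschke and Borwein, 1996). Keeping one copy of the variable for each constraint set is the product-space idea of Pierra (1984). It is effective here because, in the uniform norm, the constraints that couple the copies are again edge constraints.

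**Switching costs and parametric paths.** Layered graphs with a price for changing layers are standard in transportation models (Noschese and Reichel, 2023; Patwardhan et al., 2023). Piecewise linear, concave dependence of distance on a parameter is familiar from parametric shortest paths (Karp and Orlin, 1981).

## 5 Discussion

The rungs need not share one budget. Suppose target $j$ has allowance $a_j$, and let $m_j(P)$ count its runs. Use $a_j$ on the rungs to layer $j$ and in the $j$th term of $w_a$. The proofs of Proposition 3 and Theorem 2(a) then apply unchanged and give

$$
\max_{\substack{h\in\mathcal F_s\\ r_j(h)\le a_j\ \forall j}}Q(h)
=\max_{u,v}\ \min_{P\in\mathcal P_{uv}}
\Bigl\{\tfrac12\bigl(\ell(P)-d_H(u,v)\bigr)+\sum_j a_jm_j(P)\Bigr\}.
$$

One may also list the source as an additional target, over a base that imposes only the score range. The formula then gives the exact worst case for predictors that violate the source, for which Shah gives an upper bound.

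Our subject is the amplification and cost-curve theorems. The algorithms, Mahalanobis realizations and query bounds in Shah (2026) are separate results, which we do not reprove.

## Appendix A Joint adaptation through the layered graph

### A.1 Repair cost

*Proof of (2).* Call the right side $b$. Taking $u=v$ shows that $b\ge0$. By (1), any $z\in\mathcal F_G$ satisfies $h_v-h_u\le\rho_G(u,v)+2\|z-h\|_\infty$, so $r_G(h)\ge b$. Conversely,

$$
z_v=\min\bigl\{1,\ \min_u\,[h_u+b+\rho_G(u,v)]\bigr\}
$$

is a minimum of nonnegative functions that respect every edge budget, so $z\in\mathcal F_G$. The term $u=v$ gives $z_v\le h_v+b$, and the definition of $b$ gives $z_v\ge h_v-b$. ∎

### A.2 Layered distance

*Proof of Proposition 3.* Write $L$ for the minimum in (5). We show that $\rho_a(u,v)\le d_{\Gamma_a}(u,v)\le L\le\rho_a(u,v)$.

For the first inequality, cut a shortest $u$–$v$ path of $\Gamma_a$ at its base vertices. A piece from $x$ to $y$ is either a source edge, or a path in one layer together with two rungs. In both cases its length is at least $w_a(x,y)$.

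For the second, trace any $P\in\mathcal P_{uv}$ in $\Gamma_a$, with source edges in the base and each target run in its own layer. This uses two rungs per run, for a total length of $\ell(P)+2a\,m(P)$.

For the third, each $w_a(x,y)$ is the value of $\ell+2am$ on an $x$–$y$ path within a single standard. Indeed, either $w_a(x,y)=d_s(x,y)$, or $w_a(x,y)=\rho_j(x,y)+2a<1$ for some $j$, in which case $\rho_j(x,y)=d_j(x,y)$. Concatenate these paths along a shortest $w_a$-path from $u$ to $v$, and erase closed subwalks until the result is simple. What survives of a run stays consecutive, so neither operation adds length or runs. Hence $L\le\rho_a(u,v)$. ∎

### A.3 Cost curve and amplification

*Proof of Theorem 2.* (a) By (4), (1) and (5), every $h\in\mathcal A_a$ has $h_v-h_u\le\rho_a(u,v)$. Equality holds for $h=\rho_a(u,\cdot)$. This profile lies in $\mathcal A_a$: since $\rho_a\le1$, it is the restriction of the feasible score $\rho_{\Gamma_a}(u,\cdot)$. Maximizing (2) for $G=H$ over $h\in\mathcal A_a$ proves (a).

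(b) By (a) and (5), we have $C=\max_{u,v}g_{uv}$, where

$$
g_{uv}(a)=\min_{P\in\mathcal P_{uv}}\Bigl\{\tfrac12\bigl(\ell(P)-d_H(u,v)\bigr)+a\,m(P)\Bigr\}.
$$

This is a minimum of finitely many lines with nonnegative intercepts and nonnegative integer slopes. The lines through the origin come from the shortest labelled paths, and their least slope is $k(u,v)$. The horizontal lines come from the source paths, and the lowest has height $D_{uv}=\frac12(\rho_s(u,v)-\rho_H(u,v))$.

So $g_{uv}$ is concave and piecewise linear. It starts at $0$, its integer slopes decrease from $k(u,v)$ to $0$, and it is eventually equal to $D_{uv}$. Taking the maximum over pairs and using (3) proves (b).

(c) For large $a$, the same description gives $C(a)=\max_{u,v}D_{uv}$. This value is $D$, because $\mathcal A_a=\mathcal F_s$ for $a\ge1$. If $K=1$, the only available slopes are $1$ and $0$. Then $g_{uv}(a)=\min\{a,D_{uv}\}$ for every pair, so $C(a)=\min\{a,D\}$. ∎

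*Proof of Theorem 1.* (a), (b) The inclusions $\mathcal F_H\subseteq\mathcal F_j$ give $R\le Q$, and the constant score $1/2$ gives $Q\le1/2$. For $h\in\mathcal F_s$, Theorem 2(b) gives

$$
Q(h)\le C(R(h))\le KR(h).
$$

If $K=0$, this forces $h\in\mathcal F_H$, and $K$ is trivially minimal. If $K>0$ and $0<a\le a_0$, a predictor attaining $C(a)$ satisfies $Ka=Q(h)\le KR(h)\le Ka$. Thus $R(h)=a$ and $Q(h)=Ka$, which also excludes every smaller coefficient.

(c) A simple path has at most $n-1$ edges, hence at most $n-1$ runs. When $p=1$, a source edge lies between any two runs, so $2m-1\le n-1$ and $m\le\lfloor n/2\rfloor$.

For equality, give each edge of the path $1,2,\dots,n$ budget $1/n$, and let target 1 consist of the odd-numbered edges. Assign the even-numbered edges either all to a second target or all to the source. Exactly one labelled simple path from $1$ to $n$ has length below one. It has $n-1$ target runs in the first case and $\lfloor n/2\rfloor$ in the second. ∎
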